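\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\gen}{gen}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\dJS}{d_{\mathrm{JS}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\title{Minimum Description Length and Generalization in\\ Representation Learning: A Proof by the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder-decoder classifier generalizes whenever its latent variables have a short description, however complex its decoder is. Sefidgaran, Zaidi and Krasnowski made this precise for $K$ classes and $n$ samples. They bounded the expected generalization error by $2\sqrt{(2\,\MDL+K+2)/n}$, where $\MDL$ is the relative entropy of the latent variables with respect to a symmetric prior. Their proof combines a change of measure, a matching of training and test samples, and a Poissonization estimate.

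In this paper, we give a one-page proof that uses none of these. We shuffle the training and test samples, reveal half of them one at a time, and apply the chain rule for mutual information. The only probabilistic estimate needed is a second moment. The proof gives the smaller bound $\sqrt{(2\,\MDL+K)/n}$, its lossy version, and a bound of order $(\MDL+K)/n$ when the training error is zero.
\end{abstract}

\section{Introduction}

Many classifiers work in two stages: an encoder maps the input to a latent variable, and a decoder predicts the label from that variable. Both stages are fitted to the same data, so either could overfit. It is therefore notable that the generalization error can be bounded by a quantity that involves the encoder alone.

\medskip\noindent\textbf{MDL of latent variables.}
Such a bound is the main theorem of Sefidgaran, Zaidi and Krasnowski \cite[Theorem~4]{SZK23}. Their complexity measure, the Minimum Description Length (MDL), compares the law of the training and test latent variables with a prior that treats samples of the same class alike. The lossless form of their theorem is
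\begin{equation}\label{eq:old}
\E[\gen(S,W)]\le 2\sqrt{\frac{2\,\MDL+K+2}{n}}.
\end{equation}
In the full, lossy form, the MDL may be evaluated at a compressed encoder, at the price of an additive distortion $\epsilon$.

\medskip\noindent\textbf{Existing proofs.}
The proof in \cite{SZK23} first passes to the prior by the Donsker--Varadhan lemma. It then matches training and test samples with equal labels and symmetrizes each pair. The unmatched samples leave an exponential moment of the distance between two label histograms. A separate lemma bounds this moment by Poissonization, following \cite{Dev83}, and by two numerically checked inequalities. Finally, a parameter is optimized, with a case distinction on its range. Later work on fast rates \cite{SZK25}, vector-quantized autoencoders \cite{FF25} and regression \cite{SKZ25} also proceeds by a change of measure and an exponential moment.

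\medskip\noindent\textbf{Membership information.}
Our proof instead asks how well one can tell whether a sample was used for training. This is the viewpoint of the conditional mutual information framework of Steinke and Zakynthinou \cite{SZ20}. Yeom et al.\ \cite{YGFJ18} observed that guessing membership from the loss has an advantage equal to the generalization error. Wang and Mao \cite{WM23} bounded that error by the information between a single loss and a membership bit. We take these ideas, together with the random split of a pooled sample used in \cite{BL03,SZK23,FF25}. What we add is a choice of side information that includes the whole trained model and still leaves half of the membership bits almost unpredictable.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove \cite[Theorem~4]{SZK23}, in its lossy form and under the same hypotheses, from basic properties of mutual information and a second-moment computation. No result of \cite{SZK23} is used.
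\item The proof improves \eqref{eq:old} to
\[
\big|\E[\gen(S,W)]\big|\le\sqrt{\frac{2\,\MDL+K}{n}}.
\]
The papers \cite{SZK25,SKZ25} quote \eqref{eq:old} without its leading factor $2$. Our bound implies that version too.
\item The same proof bounds the Jensen--Shannon divergence between the expected training and test errors. This gives a fast rate in the realizable case.
\end{itemize}
We treat the in-expectation theorem only, and not the separate tail bound \cite[Theorem~7]{SZK23}.

\medskip\noindent\textbf{Notation.}
Logarithms are natural and $[m]=\{1,\ldots,m\}$. For a vector $u^{2n}$ and a permutation $\pi$ of $[2n]$, write $u_\pi=(u_{\pi(1)},\ldots,u_{\pi(2n)})$ and $\pi_{<t}=(\pi(1),\ldots,\pi(t-1))$. The image of a distribution $\bQ$ under $u^{2n}\mapsto u_\pi$ is $\bQ^\pi$. With $h$ the binary entropy function, the Jensen--Shannon divergence between two Bernoulli laws is
\[
\dJS(a,b)\coloneqq h\Big(\frac{a+b}{2}\Big)-\frac{h(a)+h(b)}{2}.
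\]
We use the chain rule and the data processing inequality for mutual information freely; see \cite{CT06}.

\begin{definition}[Type-III symmetric prior \cite{SZK23}]
A conditional distribution $\bQ=\bQ(\cdot\,|x^{2n},y^{2n},w_e)$ on $\mathcal{U}^{2n}$ is type-III symmetric if $\bQ^\tau=\bQ$ for every permutation $\tau$ with $y_\tau=y^{2n}$.
\end{definition}

\noindent\textbf{Problem setup.}
Let $Z_i=(X_i,Y_i)$, $i\in[2n]$, be i.i.d.\ with law $\mu$ on $\mathcal{X}\times[K]$. The training set is $S=(Z_1,\ldots,Z_n)$ and the test set is $S'=(Z_{n+1},\ldots,Z_{2n})$. A learning algorithm $P_{W|S}$, which does not see $S'$, outputs an encoder and a decoder $W=(W_e,W_d)$. Independently for each $i\in[2n]$, the encoder draws $U_i\sim P_{U|X,W_e}(\cdot\,|X_i,W_e)$ in a latent space $\mathcal{U}$, and the decoder draws $\hat Y_i\sim P_{\hat Y|U,W_d}(\cdot\,|U_i,W_d)$.

The loss $\ell(z,w)$ is the probability that the model $w$ misclassifies $z$. Put
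\[
\mathcal{L}(w)=\E_{Z\sim\mu}[\ell(Z,w)],\qquad
\hat{\mathcal{L}}(S,w)=\frac1n\sum_{i=1}^n\ell(Z_i,w),\qquad
\gen(S,w)=\mathcal{L}(w)-\hat{\mathcal{L}}(S,w).
\]
Let $\bP=\bigotimes_{i\in[2n]}P_{U|X,W_e}(\cdot\,|X_i,W_e)$ be the law of $U^{2n}$ given $(S,S',W)$. For a fixed prior $\bQ$, the description length of the latent variables is the number
\[
\MDL(W_e)\coloneqq\E_{S,S',W_e}\Big[D_{KL}\big(\bP\,\big\|\,\bQ(\cdot\,|X^{2n},Y^{2n},W_e)\big)\Big].
\]

\section{Generalization bounds in terms of membership information}

In this section, we describe the shuffling experiment behind the proof and state the resulting bound.

\subsection{Shuffling framework}\label{sec:frame}

Let $\pi$ be a uniform permutation of $[2n]$, independent of all the variables above. We think of $\pi(t)$ as the sample drawn at time $t$, and record its membership and its error by two signs:
\[
T_t\coloneqq\begin{cases}+1,&\pi(t)>n,\\-1,&\pi(t)\le n,\end{cases}
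\qquad\qquad
V_t\coloneqq\begin{cases}+1,&\hat Y_{\pi(t)}\ne Y_{\pi(t)},\\-1,&\hat Y_{\pi(t)}=Y_{\pi(t)}.\end{cases}
\]
If the model overfits, then $V_t$ is informative about $T_t$. To bound this information, consider an observer who holds
\[
G\coloneqq(S,S',W,Y_\pi).
\]
This observer knows both datasets, the trained model, and the order in which the labels are drawn, but not the order of the samples within each class.

There are two ways for the observer to learn about $T_t$. The first is to inspect the shuffled latent variables $U_\pi$. By the symmetry of the prior, these carry at most $\MDL(W_e)$ nats about the whole permutation. The second is to count how many training and test samples of the current class are still undrawn. Over the first $n$ draws, this yields at most $K/2$ nats.

\subsection{Generalization bound using type-III symmetric priors}

Adding the two contributions gives our main result, which is proved in Appendix~\ref{app:proof}.

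\begin{theorem}\label{th:main}
Consider any $n\ge1$, any learning algorithm $P_{W|S}$ for a $K$-class task, and any type-III symmetric prior $\bQ$.
\begin{itemize}
\item[i.] With $a=\E[\mathcal{L}(W)]$ and $b=\E[\hat{\mathcal{L}}(S,W)]$,
\begin{equation}\label{eq:main}
\frac12\big(\E[\gen(S,W)]\big)^2\le \dJS(a,b)\le\frac{\MDL(W_e)+K/2}{n}.
\end{equation}
\item[ii.] For every $\epsilon\in\mathbb{R}$,
\[
\E[\gen(S,W)]\le\inf\sqrt{\frac{2\,\MDL(\hat W_e)+K}{n}}+\epsilon.
\]
The infimum runs over the kernels $P_{\hat W_e|S}$ for which $\hat W=(\hat W_e,W_d)$ satisfies
\[
\E_{P_{S,W}P_{\hat W_e|S}}\big[\gen(S,W)-\gen(S,\hat W)\big]\le\epsilon.
\]
\end{itemize}
\end{theorem}

The statement of \cite[Theorem~4]{SZK23} is Part ii with the square root doubled and $K$ replaced by $K+2$. It therefore follows at once.

\medskip\noindent\textbf{Realizable case.}
The proof identifies $\dJS(a,b)$ with $I(T_1;V_1)$. If $b=0$, the event $V_1=1$ has probability $a/2$ and forces $T_1=1$. Hence $H(T_1|V_1)\le(1-a/2)\log2$, that is, $\dJS(a,0)\ge(a/2)\log 2$. This inequality also appears in \cite{WM23}. Combined with \eqref{eq:main}, it gives
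\[
\E[\mathcal{L}(W)]\le\frac{2\,\MDL(W_e)+K}{n\log2}.
\]

\noindent\textbf{Dependence on the number of classes.}
The term $K$ cannot be dropped. Let $U=X=Y$ be uniform on $[K]$ with $K=2n$, and let $\bQ$ be the point mass at $Y^{2n}$. This prior is symmetric and gives $\MDL(W_e)=0$. A decoder that is correct exactly on the labels seen in $S$ has expected generalization error $(1-1/K)^n\ge1/2$.

\medskip\noindent\textbf{Why only half of the samples are drawn.}
When $r$ samples remain, counting reveals at most $(K\log2)/r$ nats about the next membership sign. Summing this estimate over all $2n$ draws would cost a factor of order $\log n$. Stopping after $n$ draws keeps $r>n$.

\appendix
\begin{center}\Large\bf Appendices\end{center}

Appendix~\ref{app:related} compares our argument with the two closest ones. Appendix~\ref{app:proof} gives the complete proof of Theorem~\ref{th:main} and does not depend on Appendix~\ref{app:related}.

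\section{Related works}\label{app:related}

\subsection{On the proof of Sefidgaran, Zaidi and Krasnowski}

For predicted labels, \cite[Theorems~1 and~3]{SZK23} already express the divergence from the best symmetric prior as a mutual information. Our inequality \eqref{eq:latent} is an analogue for latent variables. The obstacle noted in \cite[Section~3]{SZK23} is that rearranging the data changes the trained decoder. We avoid it by placing $S$ and $W$ in the side information and shuffling only the order of presentation.

One can also keep the matching argument of \cite{SZK23} and remove just its Poissonization lemma, by setting the unmatched samples aside before changing measure. Fix $(S,S',W)$, and let $N_k$ and $N'_k$ count label $k$ in $S$ and $S'$. A maximal matching of equal labels leaves $m=\frac12\sum_k|N_k-N'_k|$ test samples unmatched. For a matched pair $e$, let $\Delta_e(U^{2n})\in[-1,1]$ be the decoder's error probability on its test sample minus that on its training sample. Swapping the two latent variables of $e$ preserves $\bQ$ and changes the sign of $\Delta_e$ only. Hence
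\[
\E_{\bQ}\,e^{\lambda\sum_e\Delta_e}=\E_{\bQ}\prod_e\cosh(\lambda\Delta_e)\le e^{n\lambda^2/2}.
\]
The Donsker--Varadhan inequality $\E_{\bP}f\le D_{KL}(\bP\|\bQ)+\log\E_{\bQ}e^f$ then gives, for all $\lambda>0$,
\[
n\,\E[\gen(S,W)]\le\frac{\MDL(W_e)}{\lambda}+\frac{n\lambda}{2}+\E[m].
\]
Since $\E[m]\le\frac12\sum_k\sqrt{2n\Pr(Y=k)}\le\sqrt{nK/2}$, optimizing $\lambda$ bounds the expected generalization error by $\sqrt{2\,\MDL(W_e)/n}+\sqrt{K/(2n)}$. This shortcut suffices for \eqref{eq:old}. It retains the matching, the exponential moment and the tuning, and it implies neither our square-root bound nor the fast rate.

\subsection{On the fast-rate bound of \cite{SZK25}}

For $n\ge10$, \cite[Theorem~1]{SZK25} bounds an expected Jensen--Shannon divergence between the realized training and test errors. Its proof estimates an exponential moment under reshuffling within classes. Besides the MDL term, that bound contains $(\log n)/n$ and a residual that depends on the distance between the label histograms. In \eqref{eq:main}, the only additional term is $K/(2n)$. On the other hand, the bound of \cite{SZK25} has a smaller coefficient on the MDL term, and we do not claim to recover it.

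\section{Proofs}\label{app:proof}

\subsection{Two elementary facts}

First, a $\pm1$-valued random variable with mean $x$ has entropy $\log2-\varphi(x)$, where
\[
\varphi(x)=\frac{1+x}{2}\log(1+x)+\frac{1-x}{2}\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\]
The coefficients are positive and sum to $\varphi(1)=\log 2$. Therefore
\begin{equation}\label{eq:phi}
x^2/2\le\varphi(x)\le x^2\log2,\qquad x\in[-1,1].
\end{equation}
Second, for random variables $A,B,C$ with $A$ finitely valued, and any kernel $Q_{B|C}$,
\begin{equation}\label{eq:golden}
I(A;B|C)\le\E\big[D_{KL}(P_{B|A,C}\,\|\,Q_{B|C})\big].
\end{equation}
Indeed, the right side equals the left side plus $\E[D_{KL}(P_{B|C}\|Q_{B|C})]\ge0$.

\subsection{Proof of Theorem~\ref{th:main}}

\subsubsection{Part i.}

\begin{proof}
Take $\pi$, $T_t$, $V_t$ and $G$ from Section~\ref{sec:frame}. Each $T_t$ is a fair sign. The event $V_t=1$ has probability $a$ given $T_t=1$, and probability $b$ given $T_t=-1$. Thus $I(T_t;V_t)=\dJS(a,b)$ and $\E[T_tV_t]=a-b=\E[\gen(S,W)]$. By \eqref{eq:phi},
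\[
\dJS(a,b)=\log2-H(T_tV_t\,|\,V_t)\ge\log2-H(T_tV_t)=\varphi(a-b)\ge\frac{(a-b)^2}{2}.
\]
This is the first inequality of \eqref{eq:main}. For the second,
\begin{align*}
n\,\dJS(a,b)=\sum_{t=1}^nI(T_t;V_t)
&\stackrel{(a)}{\le}\sum_{t=1}^nI(T_t;G,\pi_{<t},U_\pi)\\
&\stackrel{(b)}{\le}I(\pi;U_\pi|G)+\sum_{t=1}^nI(T_t;G,\pi_{<t})\\
&\stackrel{(c)}{\le}\MDL(W_e)+\sum_{t=1}^n\frac{K\log2}{2n-t+1}
\ \stackrel{(d)}{\le}\ \MDL(W_e)+\frac K2.
\end{align*}
Step $(a)$ is data processing, since $V_t$ is generated from $(G,U_\pi)$ by running the decoder on $U_{\pi(t)}$ and comparing its output with $Y_{\pi(t)}$. Step $(b)$ is the chain rule, used twice: as $T_t$ is a function of $\pi(t)$,
\[
\sum_{t=1}^n I(T_t;U_\pi|G,\pi_{<t})\le\sum_{t=1}^n I(\pi(t);U_\pi|G,\pi_{<t})\le I(\pi;U_\pi|G).
\]
Step $(d)$ uses $\sum_{r=n+1}^{2n}1/r\le\log2$ and $(\log2)^2<1/2$. Step $(c)$ consists of the bounds \eqref{eq:latent} and \eqref{eq:labels}, which we now prove.

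\medskip\noindent\emph{Information in the latent variables.}
Fix $(S,S',W)$. If two permutations $\rho$ and $\sigma$ satisfy $Y_\rho=Y_\sigma$, then $\tau=\rho\circ\sigma^{-1}$ preserves the labels, and so $\bQ^\rho=(\bQ^\tau)^\sigma=\bQ^\sigma$. Hence $\bQ^\pi$ is a function of $G$. Given $(\pi,G)$, the law of $U_\pi$ is $\bP^\pi$. By \eqref{eq:golden}, and because permuting coordinates does not change a divergence,
\begin{equation}\label{eq:latent}
I(\pi;U_\pi|G)\le\E\big[D_{KL}(\bP^\pi\|\bQ^\pi)\big]=\MDL(W_e).
\end{equation}

\noindent\emph{Information in the counts.}\footnote{This step is a class-by-class version of the classical comparison, in relative entropy, of sampling with and without replacement \cite{Stam78}.}
Let $A_t=\{j\in\{t,\ldots,2n\}:Y_{\pi(j)}=Y_{\pi(t)}\}$. Given $(G,\pi_{<t})$, the index $\pi(t)$ is uniform over the undrawn samples with label $Y_{\pi(t)}$, that is, over the set $\pi(A_t)$. Therefore
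\[
M_t\coloneqq\E[T_t\,|\,G,\pi_{<t}]=\frac1{|A_t|}\sum_{j\in A_t}T_j.
\]
Since the labels are i.i.d., the sequence $Y_\pi$ is i.i.d.\ and independent of $\pi$. In particular, $A_t$ is independent of $(T_1,\ldots,T_{2n})$. These signs are exchangeable and sum to zero, so $\E[T_iT_j]=-1/(2n-1)<0$ for $i\ne j$. Expanding the square gives
\[
\E[M_t^2]\le\E\big[1/|A_t|\big].
\]
Let $r=2n-t+1$, and let $C_k$ count label $k$ among the last $r$ entries of $Y_\pi$. Given these counts, $Y_{\pi(t)}$ equals $k$ with probability $C_k/r$, in which case $|A_t|=C_k$. Each label with $C_k>0$ thus contributes $1/r$ to the conditional mean of $1/|A_t|$, so $\E[1/|A_t|]\le K/r$. By \eqref{eq:phi},
\begin{equation}\label{eq:labels}
I(T_t;G,\pi_{<t})=\E[\varphi(M_t)]\le\E[M_t^2]\log2\le\frac{K\log2}{2n-t+1}.
\end{equation}
This establishes $(c)$, and with it Part i.
\end{proof}

\subsubsection{Part ii.}

\begin{proof}
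We use the same reduction as \cite{SZK23}. For an admissible kernel $P_{\hat W_e|S}$, the pair $\hat W=(\hat W_e,W_d)$ is itself the output of a learning algorithm that sees only $S$. The distortion constraint and Part i, applied to $\hat W$, give
\[
\E[\gen(S,W)]\le\E[\gen(S,\hat W)]+\epsilon\le\sqrt{\frac{2\,\MDL(\hat W_e)+K}{n}}+\epsilon.
\]
Taking the infimum over admissible kernels proves the claim.
\end{proof}

\end{document}
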